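\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\sgn}{sgn}

\title{Short proofs for a singular Cucker--Smale model\\
with decentralized formation control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the controlled Cucker--Smale system of Choi, Kalise, Peszek and
Peters, with communication weight $r^{-\alpha}$, $\alpha\ge1$, and control
weight $(1+r)^{-\beta}$. We deduce their theorem that initially distinct
agents never collide from one scalar inequality, which also gives an explicit
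lower bound on every distance. We then give short proofs of flocking, for
$\beta\le1$ or below an energy threshold, and of convergence to the prescribed
pattern if in addition the agents stay uniformly apart. For $\beta>1$ and
$n\ge3$ agents, the threshold stated in the original paper is $n-1$ times
ours. An example shows that for every $\alpha>1$ that statement is false and
our threshold cannot be raised.
\end{abstract}

\noindent\textbf{Key words.} Cucker--Smale model, singular weight, collision
avoidance, flocking, pattern formation.

\smallskip
\noindent\textbf{AMS subject classifications.} 34D05, 34H05, 93A15.

\section{Introduction}

A group of autonomous vehicles travelling together has three tasks: its
members must avoid each other, agree on a velocity, and take up assigned
relative positions. The model of Cucker and Smale \cite{CS} addresses the
second task by letting each agent relax towards the velocities of the others.
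Choi, Kalise, Peszek and Peters \cite{CKPP} address all three. They use the
singular communication weight $\psi(r)=r^{-\alpha}$, $\alpha\ge1$, and join
consecutive agents by a feedback control. Their main result has three
corresponding parts: collision avoidance \cite[Theorem 4.1]{CKPP}, flocking
\cite[Theorem 5.1]{CKPP}, and pattern formation for agents that stay uniformly
apart \cite[Proposition 6.2]{CKPP}. In this work we simplify all three proofs,
and we correct one hypothesis shared by the last two parts.

We first recall how collisions have been excluded so far. The argument in
\cite{CKPP} comes from Carrillo, Choi, Mucha and Peszek \cite{CCMP}. One
assumes a first collision, isolates a colliding group, and separates the forces
inside the group from the others. The monotonicity of $\psi$ then gives coupled
differential inequalities for the spread of the group in position and in
velocity, and these lead to a contradiction. The shortest versions known to us
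are those of Dietert and Shvydkoy \cite[Section 2]{DS}, who conclude with a
functional in the style of Ha and Liu \cite{HL}, and of Jung, Kang, Lim and
Shin \cite[Lemma 2.1 and Section 4.1]{JKLS}, who integrate the inequalities
directly. Both concern uncontrolled systems, and both keep the decomposition
into groups. For $\alpha\ge2$ the energy estimate makes the decomposition
unnecessary \cite[Theorem 3.1]{CCMP}.

Our proof needs no groups, no coupled inequalities and no monotonicity of
$\psi$, for any $\alpha\ge1$. If $\Psi$ is a primitive of $\psi$ and $r_{ij}$
is the distance between two agents, then
\[
\Big|\frac{d}{dt}\Psi(r_{ij})\Big|\le\psi(r_{ij})\,|v_i-v_j| .
\]
Up to a constant, the right-hand side is the size of the force between them.
Since $\Psi(0+)=-\infty$, a collision requires this force to have an infinite
time integral. We bound these integrals for all pairs at once, by multiplying
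each coordinate of the velocity equation by the rank of the agent in that
coordinate.

The idea behind this bound comes from consensus theory. Hendrickx and
Tsitsiklis \cite[Theorem 1(b)]{HT} proved that $a_{ij}|w_i-w_j|$ is integrable
in time along solutions of $\dot w_i=\sum_ja_{ij}(w_j-w_i)$ with nonnegative
symmetric, or more generally cut-balanced, coefficients. They used weighted
sums of the sorted values. Lemma~\ref{lem:rank} is a quantitative version of
the symmetric case with a forcing term, and we prove it directly. The
monotonicity of sums of pairwise velocity differences is also known for the
uncontrolled model \cite[Section 2]{DS}, and \cite[Section 4.2]{JKLS} bounds
the same force integrals by induction within a colliding group, for tree-like
networks. Our contribution is to observe that the estimate of Hendrickx and
Tsitsiklis can replace the whole collision analysis.

For flocking we keep the energy method of \cite{CKPP} and shorten its last
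step. For pattern formation we integrate a momentum balance over a unit time
interval. This replaces the mixed position--velocity functional and the refined
Young inequality of \cite{CKPP}.

The correction concerns integrable control weights, that is, $\beta>1$ below.
In this case flocking is asserted in \cite{CKPP} for initial energies
$E_0<(n-1)E_*$, where $n$ is the number of agents and $E_*$ is the energy
needed to stretch one control link to infinity. We show that this is false for
all $n\ge3$ and $\alpha>1$. We prove flocking for $E_0<E_*$, and for $\alpha>1$
no larger threshold works. Conditions of this corrected form already appear for
related models in \cite[Theorem 4]{CKP} and \cite[Theorem 1.2]{COT}. We do not
decide whether the larger threshold is valid for the single value $\alpha=1$.

Section~\ref{sec:problem} sets up the model, and Section~\ref{sec:apriori}
contains the two estimates that we use. Sections~\ref{sec:collision},
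\ref{sec:flocking} and~\ref{sec:pattern} treat collisions, flocking and pattern
formation, and Section~\ref{sec:example} gives the counterexample. None of the
cited results is used in the proofs.

\section{Problem description}\label{sec:problem}

Let $n\ge2$ and $d\ge1$. The positions $x_i\in\R^d$ and velocities
$v_i\in\R^d$ solve
\begin{equation}\label{eq:main}
\dot x_i=v_i,\qquad
\dot v_i=\frac Kn\sum_{j\ne i}\psi(r_{ij})(v_j-v_i)+Mu_i,
\qquad i=1,\dots,n,
\end{equation}
with $r_{ij}=|x_i-x_j|$ and initial values $(x_i^0,v_i^0)$. Given target
spacings $z_1,\dots,z_{n-1}\in\R^d$, the control is
\[
u_i=f_{i-1}-f_i,
\]
where $f_0=f_n=0$ and, for $1\le k\le n-1$,
\[
e_k=x_k-x_{k+1}-z_k,\qquad f_k=\phi(|e_k|^2)\,e_k .
\]
Thus $e_k$ is the error in the $k$-th link, and
\begin{equation}\label{eq:tele}
x_i-x_j=\sum_{k=i}^{j-1}(z_k+e_k)\qquad\text{for }i<j.
\end{equation}
The weights and their primitives are
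\[
\psi(r)=r^{-\alpha},\qquad \phi(r)=(1+r)^{-\beta},\qquad
\Psi(r)=\int_1^r\psi,\qquad \Phi(r)=\int_0^r\phi .
\]
Throughout, $\alpha\ge1$, $\beta>0$, $K>0$ and $M\ge0$. From
Section~\ref{sec:flocking} on, $M>0$. The same positivity assumptions are
implicit in \cite{CKPP}, where the corresponding proofs divide by $K$ and $M$.

By a solution we mean one with values in the open set
\[
\Omega=\{(x,v): x_i\ne x_j\text{ for all }i\ne j\},
\]
on which the right-hand side of \eqref{eq:main} is smooth. For
$w\in(\R^d)^n$ we write $\|w\|^2=\sum_i|w_i|^2$ and $w_c=\frac1n\sum_iw_i$.
The $\ell^1$ norm on $\R^d$ is denoted by $|\cdot|_1$.

\section{Preliminaries: Two a priori estimates}\label{sec:apriori}

If $a_{ij}=a_{ji}$, then pairing the terms $(i,j)$ and $(j,i)$ gives
\begin{equation}\label{eq:sym}
\sum_i s_i\cdot\sum_{j\ne i}a_{ij}(w_j-w_i)
=-\sum_{i<j}a_{ij}\,(s_i-s_j)\cdot(w_i-w_j)
\end{equation}
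for any scalars or vectors $s_i,w_i$. Our two estimates correspond to two
choices of $s_i$. The first is the energy identity of \cite[Lemma 3.1]{CKPP}.
Put
\[
E_1=\frac12\sum_i|v_i-v_c|^2=\frac1{2n}\sum_{i<j}|v_i-v_j|^2,\qquad
E_2=\frac M2\sum_{k=1}^{n-1}\Phi(|e_k|^2),
\]
\[
E_0=E_1(0)+E_2(0),\qquad D=\frac Kn\sum_{i<j}\psi(r_{ij})|v_i-v_j|^2 .
\]

\begin{lemma}\label{lem:energy}
Along any solution of \eqref{eq:main}, $v_c$ is constant and
$\frac{d}{dt}(E_1+E_2)=-D$.
\end{lemma}

\begin{proof}
The alignment forces cancel in pairs and $\sum_iu_i=0$, so $\dot v_c=0$. By
\eqref{eq:sym} with $s_i=w_i=v_i$,
\begin{equation}\label{eq:kin}
\dot E_1=\sum_iv_i\cdot\dot v_i=-D+M\sum_iv_i\cdot u_i .
\end{equation}
The last term equals
$M\sum_kf_k\cdot(v_{k+1}-v_k)=-M\sum_kf_k\cdot\dot e_k=-\dot E_2$.
\end{proof}

For the second estimate, $s_i$ is the centered rank of $w_i$ among
$w_1,\dots,w_n$. This makes the dissipation linear in $|w_i-w_j|$.

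\begin{lemma}\label{lem:rank}
Let $a_{ij}=a_{ji}\ge0$ and $g_i$ be continuous on $[0,T]$, and let the
real-valued $C^1$ functions $w_1,\dots,w_n$ satisfy
$\dot w_i=\sum_{j\ne i}a_{ij}(w_j-w_i)+g_i$. Then
\[
2\int_0^T\sum_{i<j}a_{ij}|w_i-w_j|\,dt
\le\sum_{i<j}|w_i(0)-w_j(0)|+(n-1)\int_0^T\sum_i|g_i|\,dt .
\]
\end{lemma}

\begin{proof}
With $\sgn0=0$, set
\[
G=\sum_{i<j}|w_i-w_j|,\qquad s_i=\sum_{k=1}^n\sgn(w_i-w_k).
\]
If $h$ is $C^1$, then $|h|$ is Lipschitz and has derivative $\sgn(h)\dot h$
almost everywhere. Hence $G$ is Lipschitz and $\dot G=\sum_is_i\dot w_i$ almost
everywhere.

If $w_i>w_j$, then $\sgn(w_i-w_k)-\sgn(w_j-w_k)$ is nonnegative for every $k$
and equals $1$ for $k=i$ and $k=j$. So $s_i-s_j\ge2$. It follows that
$(s_i-s_j)(w_i-w_j)\ge2|w_i-w_j|$ for all $i,j$. Since $|s_i|\le n-1$, identity
\eqref{eq:sym} gives
\[
\dot G\le-2\sum_{i<j}a_{ij}|w_i-w_j|+(n-1)\sum_i|g_i|
\quad\text{almost everywhere.}
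\]
Integrate over $[0,T]$ and use $G(T)\ge0$.
\end{proof}

\section{Collision avoidance: Global regularity}\label{sec:collision}

We now prove \cite[Theorem 4.1]{CKPP}, together with an explicit estimate.

\begin{theorem}\label{thm:collision}
Let $\alpha\ge1$ and let $x_1^0,\dots,x_n^0$ be distinct. Then
\eqref{eq:main} has a unique smooth solution on $[0,\infty)$, and
$r_{ij}(t)>0$ for all $i\ne j$ and $t\ge0$. Moreover,
\begin{equation}\label{eq:dist}
\sum_{i<j}\big|\Psi(r_{ij}(t))-\Psi(r_{ij}(0))\big|
\le\frac n{2K}\bigg(\sum_{i<j}|v_i^0-v_j^0|_1
+(n-1)M\int_0^t\sum_i|u_i|_1\,ds\bigg).
\end{equation}
\end{theorem}

\begin{remark}
The proof works for every smooth $\psi\ge0$ on $(0,\infty)$ with
$\int_0^1\psi=\infty$. When $M=0$, the right-hand side of \eqref{eq:dist} does
not depend on $t$. So in the uncontrolled model, initially distinct agents stay
a fixed positive distance apart for all time, whether or not they flock.
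\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:collision}]
By the Cauchy--Lipschitz theorem there is a unique maximal smooth solution in
$\Omega$, defined on some interval $[0,T_*)$. On this interval,
\[
\Big|\frac d{dt}\Psi(r_{ij})\Big|\le\psi(r_{ij})|v_i-v_j|_1 .
\]
Apply Lemma~\ref{lem:rank} to each of the $d$ coordinates of the velocities,
with $a_{ij}=\frac Kn\psi(r_{ij})$ and with $g_i$ the same coordinate of
$Mu_i$. Adding the results gives \eqref{eq:dist} for $t<T_*$.

Suppose that $T_*<\infty$. By Lemma~\ref{lem:energy}, $v$ is bounded on
$[0,T_*)$, and hence so are $x$ and $u$. By \eqref{eq:dist}, each
$\Psi(r_{ij})$ is bounded. Since $\Psi(0+)=-\infty$, each $r_{ij}$ is bounded
away from zero. The solution therefore stays in a compact subset of $\Omega$,
which contradicts maximality.
\end{proof}

\section{Flocking behavior}\label{sec:flocking}

From now on $M>0$. The potential energy of one infinitely stretched link is
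\[
E_*=\frac M2\,\Phi(\infty)=
\begin{cases}
\infty,&\beta\le1,\\[2pt]
\dfrac{M}{2(\beta-1)},&\beta>1.
\end{cases}
\]
Below this energy the control holds the agents together, and the dissipation
then aligns them.

\begin{theorem}\label{thm:flock}
Let $\alpha\ge1$ and let $x_1^0,\dots,x_n^0$ be distinct. Assume either
\begin{itemize}
\item[(i)] $\beta\le1$, or
\item[(ii)] $\beta>1$ and $E_0<E_*$.
\end{itemize}
Then the solution of \eqref{eq:main} satisfies
\[
\sup_{t\ge0}\max_{i,j}r_{ij}(t)<\infty
\qquad\text{and}\qquad
\lim_{t\to\infty}\max_{i,j}|v_i(t)-v_j(t)|=0 .
\]
\end{theorem}

\begin{remark}\label{rem:gap}
Case (i) is as in \cite[Theorem 5.1]{CKPP}. In case (ii), the condition stated
there is
\begin{equation}\label{eq:printed}
\sum_{k=1}^{n-1}\int_{|e_k(0)|^2}^\infty\phi(r)\,dr
>\frac1{2Mn}\sum_{i,j=1}^n|v_i^0-v_j^0|^2,
\quad\text{that is,}\quad E_0<(n-1)E_* .
\end{equation}
This agrees with (ii) for $n=2$. The proof in \cite{CKPP} passes from
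$\sum_k\int_{|e_k(t)|^2}^{d_M^2}\phi\ge0$, for a certain constant $d_M$, to
$|e_k(t)|\le d_M$ for every $k$. That step is not valid when the sum has more
than one term. Section~\ref{sec:example} shows that \eqref{eq:printed} does not
imply flocking when $n\ge3$ and $\alpha>1$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:flock}]
\textbf{Bounded distances.} In both cases $E_0<E_*$, so there is a unique
$\rho\ge0$ with
\begin{equation}\label{eq:rho}
\tfrac M2\,\Phi(\rho^2)=E_0 .
\end{equation}
Since $E_2\le E_0$, we have $|e_k|\le\rho$ for all $k$ and $t$. By
\eqref{eq:tele} and the definition of $u$, there are constants $R$ and $U$ with
$r_{ij}\le R$ and $\|u\|\le U$ for all $t$.

\smallskip
\textbf{Velocity alignment.} The change
$(x_i,v_i)\mapsto(x_i-tv_c,v_i-v_c)$ preserves \eqref{eq:main}, so we may assume
$v_c=0$. Then $2E_1=\|v\|^2$ and $D\ge K\psi(R)\|v\|^2$. By
Lemma~\ref{lem:energy}, $\int_0^\infty D\le E_0$, so $\|v\|^2$ is integrable.
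By \eqref{eq:kin}, $\frac d{dt}\|v\|^3=3\|v\|\dot E_1\le3MU\|v\|^2$. Hence
\[
\sup_{t\ge s}\|v(t)\|^3\le\|v(s)\|^3+3MU\int_s^\infty\|v\|^2\,d\tau .
\]
As $\|v\|^2$ is integrable, the right-hand side tends to zero along some
sequence $s\to\infty$. Thus $v(t)\to0$.
\end{proof}

\section{Pattern formation}\label{sec:pattern}

Flocking alone does not force the pattern to appear. On a line, for example,
Theorem~\ref{thm:collision} prevents the agents from changing their order. As
in \cite[Proposition 6.2]{CKPP}, we therefore assume that they do not collide
asymptotically.

\begin{proposition}\label{prop:pattern}
In addition to the hypotheses of Theorem~\ref{thm:flock}, assume that
\begin{equation}\label{eq:sep}
\liminf_{t\to\infty}r_{ij}(t)>0\qquad\text{for all }i\ne j.
\end{equation}
Then the limits $x_i^\infty=\lim_{t\to\infty}(x_i(t)-tv_c)$ exist, and
$x_{k+1}^\infty=x_k^\infty-z_k$ for $1\le k\le n-1$.
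\end{proposition}

\begin{proof}
Again take $v_c=0$, so that $v\to0$. By \eqref{eq:sep}, all alignment forces
tend to zero. Fix $k\le n-1$ and let $p=v_1+\dots+v_k$. Since
$u_1+\dots+u_k=-f_k$, adding the first $k$ velocity equations gives
\[
\dot p=-Mf_k+o(1)\qquad\text{as }t\to\infty .
\]
Also $\dot f_k\to0$, because $f_k$ is a smooth function of the bounded vector
$e_k$ and $\dot e_k\to0$. Integrating over $[t,t+1]$, as in the usual proof of
Barbalat's lemma, we get
\[
p(t+1)-p(t)=-Mf_k(t)+o(1).
\]
The left-hand side tends to zero, so $f_k\to0$. Hence
$|e_k|\le|f_k|/\phi(\rho^2)\to0$. By \eqref{eq:tele}, all differences $x_i-x_j$
converge, and $x_k-x_{k+1}\to z_k$. Since $x_c$ is constant, each
$x_i=x_c+\frac1n\sum_j(x_i-x_j)$ converges.
\end{proof}

Assumption \eqref{eq:sep} holds when the initial energy is small compared with
the distances in the target pattern. This is the informal statement (A) of
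\cite[Section 6]{CKPP}, and the next result makes it explicit for every
$\beta>0$.

\begin{corollary}\label{cor:pattern}
Assume the hypotheses of Theorem~\ref{thm:flock}, and define $\rho$ by
\eqref{eq:rho}. If
\[
\delta_{ij}:=|z_i+\dots+z_{j-1}|-\rho\sqrt{j-i}>0\qquad\text{for all }i<j,
\]
then $r_{ij}(t)\ge\delta_{ij}$ for all $t\ge0$, and the conclusion of
Proposition~\ref{prop:pattern} holds.
\end{corollary}

\begin{proof}
Since $\phi$ decreases, $\Phi$ is subadditive. Thus
$\Phi(\sum_k|e_k|^2)\le\sum_k\Phi(|e_k|^2)\le\Phi(\rho^2)$, and so
$\sum_k|e_k|^2\le\rho^2$. Now apply the Cauchy--Schwarz inequality in
\eqref{eq:tele}.
\end{proof}

\begin{remark}
The corollary in \cite[Section 6]{CKPP} states a different explicit condition
for $\beta<1$. Its derivation uses the termwise bound discussed in
Remark~\ref{rem:gap}. We offer Corollary~\ref{cor:pattern} as a replacement and
make no claim about that condition.
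\end{remark}

\section{An example without flocking}\label{sec:example}

When both weights are integrable at infinity, a distant agent can escape at an
arbitrarily small speed. Only one link has to break.

\begin{proposition}\label{prop:example}
Let $\alpha>1$, $\beta>1$, $K,M>0$, $n\ge2$, $d=1$, and $z_k=-1$ for all $k$.
Given $\varepsilon>0$, consider the data
\[
x_j^0=j,\quad v_j^0=0\quad(j<n),\qquad x_n^0=n+L,\quad v_n^0=\varepsilon .
\]
If $L>0$ is large enough, then $E_0<E_*+\varepsilon^2/2$ and
$v_n(t)-v_j(t)>\varepsilon/2$ for all $j<n$ and $t\ge0$.
\end{proposition}

\begin{proof}
Initially $e_{n-1}=-L$ and the other errors vanish. Hence
$E_2(0)=\frac M2\Phi(L^2)<E_*$, while $E_1(0)<\varepsilon^2/2$. Put
$\ell(t)=L+\varepsilon t/2$. Since $\alpha>1$ and $2\beta-1>1$, for large $L$
we have
\[
\int_0^\infty\big(2K\varepsilon\,\ell^{-\alpha}+M\ell^{1-2\beta}\big)\,dt
\le\frac\varepsilon{25}.
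\]
Suppose that there is a first time $T$ at which
$\min_{j<n}(v_n-v_j)=\varepsilon/2$. On $[0,T]$ we have $x_n-x_j\ge\ell$ for
$j<n$, and $-e_{n-1}\ge\ell\ge L$. Therefore $E_2\ge E_2(0)$, and
Lemma~\ref{lem:energy} gives $E_1\le E_1(0)$. As $\|v\|^2=2E_1+nv_c^2$ and
$v_c$ is constant, it follows that $\|v\|\le\varepsilon$ on $[0,T]$. Using also
$|u_n|\le|e_{n-1}|^{1-2\beta}$, we obtain
\[
|\dot v_n|\le2K\varepsilon\,\ell^{-\alpha}+M\ell^{1-2\beta}
\qquad\text{on }[0,T].
\]
Thus $v_n(T)\ge\frac{24}{25}\varepsilon$, and then $\|v(T)\|\le\varepsilon$
forces $|v_j(T)|\le\frac7{25}\varepsilon$ for $j<n$. So
$v_n(T)-v_j(T)\ge\frac{17}{25}\varepsilon>\varepsilon/2$ for all $j<n$, a
contradiction.
\end{proof}

Both conclusions of Theorem~\ref{thm:flock} fail for this solution. Since
$\varepsilon$ is arbitrary, $E_*$ cannot be replaced by a larger constant in
that theorem when $\alpha>1$. In particular, for $n\ge3$ and
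$\varepsilon^2\le2E_*$ the data satisfy \eqref{eq:printed}, so they contradict
case (ii) of \cite[Theorem 5.1]{CKPP} as stated. Placing the configuration on a
line in $\R^d$ gives the same example in every dimension.

\section*{Conclusions and an open question}

Collision avoidance for \eqref{eq:main} with $\alpha\ge1$ follows from the
symmetry identity \eqref{eq:sym}, applied once to the velocities and once to
their ranks. For $E_0<E_*$ the energy identity gives flocking, and under
\eqref{eq:sep} a momentum balance gives the pattern. One range of
\cite[Theorem 5.1]{CKPP} is neither proved nor refuted here: $\alpha=1$,
$\beta>1$, $n\ge3$ and $E_*\le E_0<(n-1)E_*$. The original proof does not cover
it, by Remark~\ref{rem:gap}, and our example needs $\alpha>1$. The alignment
step above uses only bounded distances, so the remaining question is whether
the distances stay bounded in this range.

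\noindent{\small Statements and their numbers are quoted from the arXiv
versions.}

\end{document}
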